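\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\LARGE \bf Exact Model-Free Asymmetric Bipartite Consensus of Unstable Lipschitz Agents under Random DoS Attacks of Any Probability below One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider asymmetric bipartite consensus of unknown nonlinear agents whose only measurement, the neighborhood error, is subject to random denial-of-service (DoS) attacks. The agents are globally Lipschitz and uniformly reachable in one step, but may be arbitrarily unstable. We construct one randomized controller that achieves exact consensus almost surely for all such agents, on every structurally balanced digraph rooted at a constant leader, and for every attack probability below one. It requires noise-free data, unconstrained inputs and a common clock. It requires no bound on the plant, no control direction, no knowledge of the graph and no additional communication channel. The error decays as $2^{-ck^\alpha}$ for any prescribed $\alpha\in(0,1)$, after a transient that may be very large. If each agent has at least two measurement channels, blocked independently with probabilities in $(0,1)$, the controller can be made deterministic. Without attacks, no deterministic controller solves the problem.
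\end{abstract}

\section{INTRODUCTION}

In a multi-agent system (MAS) with cooperative and antagonistic links, two groups of agents can settle on opposite values \cite{altafini}, possibly of different magnitudes \cite{guo2018}. Model-free adaptive control aims to reach such agreements from measured data alone \cite{bu}. It has been extended to denial-of-service (DoS) attacks in \cite{ma,zhang,zhang2}, with the conclusion that the consensus error is bounded. The formulation of Zhang, Wang, Zhao and Zuo \cite{zhang} is particularly demanding. Each multi-input multi-output agent is controlled from its neighborhood asymmetric bipartite consensus error (NABCE) alone, and every channel of this signal is blocked at random. Their analysis assumes $\|\Delta y_i(k+1)\|\le\phi\|\Delta u_i(k)\|$, together with bounds on the closed-loop input increments and on their ratios. When imposed on all input sequences, the first condition makes the output stop as soon as the input is held. It excludes even $y(k+1)=2y(k)+u(k)$.

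Attacks are most dangerous for unstable agents, and two classical limits suggest that these are out of reach. Xie and Guo \cite{xie} proved that no deterministic feedback stabilizes all scalar plants with an unknown nonlinearity of Lipschitz constant $L$ once $L\ge 3/2+\sqrt2$. Related limits hold for networks \cite{capacity} and vector plants \cite{liu}. Moreover, even a known unstable linear plant cannot be stabilized in mean square above a critical loss probability \cite{schenato}. The NABCE adds a third difficulty: an agent does not see its own output, which is the argument of the function that it has to learn.

This letter shows that none of these obstacles prevents almost sure consensus. Our contributions are as follows. First, one randomized controller achieves \emph{exact} asymmetric bipartite consensus for all globally Lipschitz agents that are uniformly reachable in one step, with no threshold on their instability or on the attack probability below one (Theorem~\ref{thm:1}). The graph, measurements and attacks include those of \cite{zhang}, and no closed-loop property is assumed. Second, under nondegenerate Bernoulli attacks on at least two channels per agent, the attack itself can supply the randomness. It then makes solvable a problem that deterministic feedback otherwise cannot solve (Theorem~\ref{thm:2}). Third, we show that the spanning tree is necessary, and that it is not enough for the attack to deliver infinitely many packets. These are solvability results for noise-free plants with unconstrained inputs, and the controller is not proposed as a practical design.

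We borrow several ideas. Searching a countable family of controllers under a performance test goes back to \cite{martensson,fu}. Random restarts are used for uncoupled learning in \cite{foster}, and random gains for unknown linear plants in \cite{faradonbeh}. Signaling through the plant is classical \cite{kobayashi}, finite-time computation by matrix polynomials appears in \cite{sundaram}, and nearest-neighbor models are used in \cite{xie}. The main new step is Lemma~\ref{lem:4}. It lets unstable agents refine their models at ever smaller scales from attacked relative measurements, fast enough to survive blackouts of unbounded length.

\section{Preliminaries and Problem Formulation}

Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm that it induces, and $\mathbf 1$ is the all-ones vector. For a stacked vector $x$ we abbreviate $(M\otimes I_p)x$ to $Mx$. The followers $\mathscr V=\{1,\dots,N\}$ form a signed digraph with weights $a_{ij}$, where $a_{ii}=0$ and $a_{ij}\ne0$ exactly when $(j,i)$ is an edge. The leader holds a constant $y_d\in\mathbb R^p$ and is linked to follower $i$ by the pinning gain $g_i$. The followers obey
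\begin{equation}\label{eq:plant}
y_i(k+1)=f_i(y_i(k),u_i(k)),\quad k=0,1,\dots,
\end{equation}
with $y_i\in\mathbb R^p$, $u_i\in\mathbb R^q$, $q\ge p$, and unknown $f_i$.

\begin{assumption}\label{ass:1}
There is a partition $\mathscr V=\mathscr V_1\cup\mathscr V_2$ such that $a_{ij}\ge0$ within each part, $a_{ij}\le0$ between the parts, $g_i\ge0$ on $\mathscr V_1$, and $g_i\le0$ on $\mathscr V_2$. Every follower is reached by a directed path from the leader.
\end{assumption}

\begin{definition}
For an integer $L\ge1$, let $\mathfrak F(L)$ be the class of $L$-Lipschitz maps $f:\mathbb R^{p}\times\mathbb R^q\to\mathbb R^p$ such that for all $y,u,z$ there is $u'$ with
\begin{equation}\label{eq:open}
f(y,u')=z,\qquad \|u'-u\|\le L\|z-f(y,u)\|.
\end{equation}
\end{definition}

\begin{assumption}\label{ass:2}
All $f_i$ belong to $\mathfrak F(L)$ for some unknown $L$.
\end{assumption}

\begin{remark}
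We refer to \eqref{eq:open} as uniform one-step reachability. A $C^1$ map satisfies Assumption~\ref{ass:2} if its Jacobian is bounded and the $p$-th singular value of $\partial f/\partial u$ is bounded away from zero. To see this, lift the segment from $f(y,u)$ to $z$ with the pseudoinverse of $\partial f/\partial u$. The assumption also holds for $\varphi(y)+Bu$, with any globally Lipschitz $\varphi$ and any $B$ of full row rank. No reachability condition is stated in \cite{zhang}, but exact consensus clearly needs one. Plants that are only locally Lipschitz are not covered.
\end{remark}

Given $m,n>0$, put $s_i=m$ on $\mathscr V_1$ and $s_i=-n$ on $\mathscr V_2$. The consensus error is $e_i=y_i/s_i-y_d$. Under Assumption~\ref{ass:1}, the NABCE of \cite{zhang} equals
\begin{equation}\label{eq:xi}
\xi_i=\sum_j a_{ij}\Big(y_j-\frac{s_j}{s_i}y_i\Big)+g_i\Big(y_d-\frac{y_i}{s_i}\Big).
\end{equation}
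With $F_i(e,u)=f_i(s_i(e+y_d),u)/s_i-y_d$ we have $e_i(k+1)=F_i(e_i(k),u_i(k))$. After enlarging $L$, we may assume $F_i\in\mathfrak F(L)$.

\begin{lemma}\label{lem:1}
Under Assumption~\ref{ass:1}, $\xi=\mathcal Me$ for a nonsingular $N\times N$ matrix $\mathcal M$. The diagonal block of $\mathcal M$ belonging to each strongly connected component is nonsingular.
\end{lemma}
\begin{proof}
By \eqref{eq:xi}, $\xi_i=\sum_ja_{ij}s_j(e_j-e_i)-g_ie_i$. All nonzero numbers among $a_{ij}s_j$ and $g_i$ have the sign of $s_i$, so $|\mathcal M_{ii}|=\sum_{j\ne i}|\mathcal M_{ij}|+|g_i|$. Suppose that $\mathcal Mx=0$ and $|x_i|=\|x\|>0$. Then $g_i=0$, and $|x_j|=\|x\|$ for every in-neighbor $j$ of $i$. Following a path back to the leader gives a contradiction. The second claim holds because $\mathcal M$ is block triangular when the components are suitably ordered.
\end{proof}

Agent $i$ receives $\bar\xi_i(k)=H_i(k)\xi_i(k)$, where $H_i(k)=\operatorname{diag}(h_{i,1}(k),\dots,h_{i,p}(k))$ has entries in $\{0,1\}$. As in the compensation mechanism of \cite{zhang}, it knows $H_i(k)$. We call the instant $k$ \emph{clean} if $H_i(k)=I$ for all $i$. Let $\mathcal F_k$ be the $\sigma$-field of all attack decisions and coin tosses before time $k$, so that $e(k)$ is $\mathcal F_k$-measurable. Coins tossed at time $k$ are fair, mutually independent, and independent of $\mathcal F_k$ and the attack at time $k$.

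\begin{assumption}\label{ass:3}
There is an unknown $h>0$ such that $\mathbf P\{k\text{ is clean}\mid\mathcal F_k\}\ge h$ for all $k$.
\end{assumption}

This covers independent Bernoulli attacks with arbitrary blocking probabilities below one. It also allows correlated attacks that react to the whole past and to the current state.

\begin{definition}\label{def:problem}
A \emph{distributed model-free controller} is a measurable rule, common to all agents and depending on the system only through $p$ and $q$, that computes $u_i(k)$ from $k$, from $(H_i(l),\bar\xi_i(l))_{l\le k}$, and from private coin tosses. It achieves \emph{exact resilient consensus} if, from every initial state and almost surely, $e_i(k)\to0$ and $u_i(k)$ converges for every $i$.
\end{definition}

\section{Resilient Controller Design}

The class $\mathfrak F(L)$ is invariant under the change of units $F\mapsto F(R\,\cdot,R\,\cdot)/R$. Hence a model that is accurate relative to a scale $R$ can be guessed with a probability that does not depend on $R$. A correct guess is only a start, because blackouts of every length occur and amplify any residual error. The agents must therefore keep improving their models. Our controller consists of a supervisor that makes the guesses and of programs that do the learning.

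\emph{The supervisor.} Fix $\alpha\in(0,1)$ and put $\beta_\kappa(t)=2^{-t^\alpha/\kappa}$. The times $\tau=2,4,8,\dots$ are \emph{checkpoints}, and $R_\tau=2^{\tau^2}$. A \emph{program} carries a positive integer $\kappa$. At local times $t=0,1,\dots$ it receives a reading and the list of blocked channels, may toss coins, and either proposes an input $\tilde u(t)$ or stops. The countably many programs defined below are numbered once and for all. Each agent acts as follows.
\begin{enumerate}
\item It is idle at $k=0$. An agent that is idle at time $k$ applies zero input until the first checkpoint after $k$. There it tosses coins until the first head, and thereby starts program number $\sigma$ with probability $2^{-\sigma}$.
\item A program started at $\tau$ receives $\bar\xi_i(k)/R_\tau$ at $k=\tau+t$. The agent applies $u_i(k)=R_\tau\tilde u(t)$ provided that, with $\tilde u(-1)=0$,
\begin{equation}\label{eq:test}
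\begin{gathered}
\|\bar\xi_i(k)\|/R_\tau\le\beta_\kappa(t),\qquad \|\tilde u(t)\|\le1,\\
\|\tilde u(t)-\tilde u(t-1)\|\le\beta_\kappa(t).
\end{gathered}
\end{equation}
\item It becomes idle if \eqref{eq:test} fails or the program stops. It also becomes idle if it would exceed its allowance of $\tau^{(1+\alpha)/2}$ tosses in an interval $[\tau,2\tau)$ between checkpoints.
\end{enumerate}
The allowance is imposed only for the sake of Theorem~\ref{thm:2}.

There are two kinds of programs. A \emph{kick} has $\kappa=1$, proposes a fixed rational vector of norm at most one at $t=0$, and stops at $t=1$. A \emph{learning program} is specified by:
\begin{itemize}
\item a strongly connected digraph on $\{1,\dots,K\}$, where $K\ge1$, and one of its vertices $i$;
\item positive integers $L,S,\kappa$, rationals $\gamma_0,\dots,\gamma_{K-1}$, and a rational $K\times K$ matrix $W$;
\item an initial model $\hat F_i:\mathbb R^{p+q}\to\mathbb R^p$, constant and rational on each cell of a uniform grid on $[-1,1]^{p+q}$, and zero outside this cube.
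\end{itemize}
These data are guesses and need not be correct. From here until Theorem~\ref{thm:1}, time is local and all signals are divided by $R_\tau$.

A learning program maintains its model $\hat F_i$ and a holding input $v_i$, initially zero. Both are constant during each phase. \emph{Phase} $\nu=\kappa,\kappa+1,\dots$ consists of the times with $\lfloor t^\alpha/\kappa\rfloor=\nu-\kappa$. In this phase put
\[
\delta=S^{-2},\qquad r=r_\nu=4^{-\nu},\qquad w=w_\nu=\lceil\ln^2\nu\rceil,
\]
and define the finite grids
\[
\Gamma_i(\mu)=\{u\in v_i+(\delta\mu/L)\mathbb Z^q:\|u-v_i\|\le3L^2\mu\}.
\]
The steering input $U_i(x,z)$ minimizes $\|\hat F_i(x,u)-z\|$ over $u\in\Gamma_i(\mu)$, where $\mu=\max\{r,\|x\|,\|z\|\}$. All ties are broken in a fixed order. A phase is built from four operations.

\emph{Regulation block} ($K+1$ steps from $t_0$). Put $z_i^0=0$, $b_i^0=\bar\xi_i(t_0)$, and $b_i^j=\bar\xi_i(t_0+j)/S$ for $j\ge1$. For $0\le j<K$ set
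\begin{equation}\label{eq:echo}
z_i^{j+1}=Sb_i^j,\qquad u_i(t_0+j)=U_i(z_i^j,z_i^{j+1}).
\end{equation}
At time $t_0+K$ compute
\begin{equation}\label{eq:sim}
\hat x_i^0=\sum_{j<K}\gamma_jb_i^j,\qquad \hat x_i^{j+1}=\hat F_i(\hat x_i^j,u_i(t_0+j)),
\end{equation}
and apply $U_i(\hat x_i^K,0)$. In \eqref{eq:echo} the agents echo their amplified readings, which makes the network compute powers of its own matrix. In \eqref{eq:sim} each agent uses these powers to recover its own error.

\emph{Experiment} (three steps from $t_1$). Apply two independent random points of $\Gamma_i(r)$, and then $v_i$. Each point is drawn when it is applied, using $\lceil\log_2|\Gamma_i(r)|\rceil$ tosses, so that every point of the grid has probability at least $1/(2|\Gamma_i(r)|)$. If the readings at $t_1+1$ and $t_1+2$ are complete and have norm at most $Sr$, record them, rounded toward zero to $\delta r\mathbb Z^p$. Otherwise record ``void''. Records are coded by a fixed number of bits, depending only on $S$ and $p$.

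\emph{Exchange.} The records of each vertex are relayed to all other vertices along a spanning tree of the guessed digraph. This is done one bit and one edge at a time, in an order fixed by the digraph, and each transmission lasts $w$ steps. Number the steps of the entire exchange $l=1,2,\dots$ and put $A_l=4^wS^lr$. At step $l$, a sender whose bit is one applies $U_i(0,A_l\mathbf 1)$. Every other agent applies its holding input. The receiver decodes one exactly when, for some step $l$ of the transmission, the reading that follows this step has norm greater than $A_l/\sqrt S$.

\emph{Update.} An experiment is \emph{valid} if none of its $K$ records is void. For each valid experiment, multiply the two stacked records by $W$, and let $\hat e_i$ and $\hat e_i^+$ be the $i$-th blocks of the results. This gives a sample with location $(\hat e_i,u_i(t_1+1))$ and value $\hat e_i^+$. On the cube
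\[
Q_i^\nu=\{(x,u):\|x\|\le r,\ \|u-v_i\|\le r\},
\]
replace $\hat F_i$ by the value of the nearest sample of this phase. Leave it unchanged elsewhere. Then replace $v_i$ by a minimizer of $\|\hat F_i(0,u)\|$ over the points $u\in\Gamma_i(r)$ with $\|u-v_i\|\le r/4$.

Each phase ends with $w$ rounds, each consisting of $w^4$ regulation blocks and one experiment, followed by one exchange. The earlier part of the phase is filled with at most $K$ steps of input $v_i$, followed by regulation blocks. The update is made when the last reading of the exchange arrives, before the first input of the next phase. The program stops if a phase is too short for this schedule or has no valid experiment.

We first analyze $K$ learning programs, run without the supervisor, on a system
\begin{equation}\label{eq:local}
e_i(t+1)=F_i(e_i(t),u_i(t)),\qquad \xi=Me+d,
\end{equation}
under Assumption~\ref{ass:3}. Here $F_i\in\mathfrak F(L)$, and $M$ is a nonsingular $K\times K$ matrix whose digraph, with edges $(j,i)$ for $M_{ij}\ne0$ and $i\ne j$, is strongly connected. The disturbance $d(t)$ is $\mathcal F_t$-measurable and satisfies
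\begin{equation}\label{eq:d}
\|d(t)\|\le\varepsilon\beta_\kappa(t)^2,\qquad \varepsilon=\delta4^{-\kappa}.
\end{equation}
Thus $\|d\|\le\delta r_\nu$ from phase $\nu$ on.

By the Cayley--Hamilton theorem, $M^{-1}=\sum_{j<K}\gamma_j^*M^j$ for some reals $\gamma_j^*$. We let the programs use the digraph of $M$, their correct vertices, the constant $L$, and common values of $S,\kappa,\gamma_j,W$ with
\[
|\gamma_j-\gamma_j^*|\le\delta,\qquad\|W-M^{-1}\|\le\delta/S .
\]
Put $\rho=1+2\|M^{-1}\|$ and $C_0=5L\rho$. A phase is \emph{accurate} if, for all $i,x,u$,
\begin{gather}
\|F_i(0,v_i)\|\le r/(4L),\label{eq:I1}\\
\|(\hat F_i-F_i)(x,u)\|\le6C_0\delta\max\{r,\|x\|,\|u-v_i\|\}.\label{eq:I2}
\end{gather}
The letter $C$ denotes constants that depend only on $L$ and $M$. It is essential that they do not depend on $S$, $\kappa$ or $\nu$.

In an accurate phase, let $\mu=\max\{r,\|x\|,\|z\|\}$. By \eqref{eq:open} and \eqref{eq:I1}, the equation $F_i(x,u')=z$ has a solution with $\|u'-v_i\|\le3L^2\mu$. Rounding it toward $v_i$ shows that
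\begin{equation}\label{eq:reach}
\min_{u\in\Gamma_i(\mu)}\|F_i(x,u)-z\|\le\delta\mu .
\end{equation}
Together with \eqref{eq:I2}, this gives
\begin{equation}\label{eq:steer}
\|F_i(x,U_i(x,z))-z\|\le C\delta\mu .
\end{equation}

The next lemma shows that the contraction in a clean block can be made arbitrarily strong without increasing the damage done in an attacked block.

\begin{lemma}\label{lem:2}
There is $\Lambda\ge1$, depending only on $L$ and $M$, with the following property. Consider a regulation block of an accurate phase, and let $Z=\max\{r,\|e(t_0)\|\}$. Then $\|e(t_0+K+1)\|\le\Lambda Z$ under any attack, and $\|e(t_0+K+1)\|\le\Lambda Z/S$ if all instants of the block are clean. During the block, $\|e\|$, $\|u_i-v_i\|$, and the distance from $(0,v_i)$ of each point where $\hat F_i$ is evaluated are at most $CSZ$.
\end{lemma}
\begin{proof}
We have $\|b^0\|\le CZ$ and $\|e(t_0)-z^0\|\le Z$. Suppose that $b^0,\dots,b^j$ and $e(t_0+j)-z^j$ have norm at most $CZ$. Then $\mu\le CSZ$ in \eqref{eq:echo}. Since $\delta S=1/S$, \eqref{eq:steer} gives
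\[
\|e(t_0+j+1)-z^{j+1}\|\le L\|e(t_0+j)-z^j\|+CZ/S\le CZ.
\]
As $z^{j+1}=Sb^j$, it follows that
\begin{equation}\label{eq:mult}
\|\xi(t_0+j+1)/S-Mb^j\|\le CZ/S .
\end{equation}
Blocking channels does not increase the norm, so $\|b^{j+1}\|\le CZ$. This induction has $K$ steps, and hence all constants depend only on $L$ and $M$.

In particular, $\|\hat x^0-e(t_0)\|\le CZ$. If the block is clean, then $b^0=Me(t_0)+d(t_0)$, and \eqref{eq:mult} yields $\|b^j-M^{j+1}e(t_0)\|\le CZ/S$. In this case $\|\hat x^0-e(t_0)\|\le CZ/S$.

The errors $e(t_0+j)$, $j\le K$, and the deviations of the inputs \eqref{eq:echo} from $v_i$ are at most $CSZ$. A second induction, using \eqref{eq:I2}, gives $\|\hat x^j\|\le CSZ$ and
\[
\|\hat x^{j+1}-e(t_0+j+1)\|\le L\|\hat x^j-e(t_0+j)\|+CZ/S .
\]
Applying \eqref{eq:steer} to the last input, we obtain
\[
\|e(t_0+K+1)\|\le L^{K+1}\|\hat x^0-e(t_0)\|+CZ/S .
\]
All claims follow.
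\end{proof}

\begin{lemma}\label{lem:3}
Let $S$ be sufficiently large in terms of $L$ and $M$. Suppose that $\|e\|\le A_0$ at the start of the exchange of an accurate phase. Then $\|e\|\le2A_l$ after step $l$. A bit is decoded correctly if at least one of its $w$ readings is taken at a clean instant.
\end{lemma}
\begin{proof}
Suppose that $\|e\|\le2A_{l-1}=2A_l/S$ before step $l$, and that agent $j$ sends the bit $b$ to agent $i$. By \eqref{eq:I1} and \eqref{eq:steer}, after the step $e_j$ is within $CA_l/S$ of $bA_l\mathbf 1$, and all other errors are at most $CA_l/S$. This proves the first claim by induction. It also gives $\|\xi_i-bM_{ij}A_l\mathbf 1\|\le CA_l/S$. For large $S$ we have $C/S<S^{-1/2}<|M_{ij}|-C/S$ on every edge. Hence a zero never exceeds the threshold, while a one exceeds it at each clean instant.
\end{proof}

\begin{lemma}\label{lem:4}
Given $L$, $M$ and $h$, there is $S$ such that, for every sufficiently large $\kappa$, some finite set $\mathscr P$ of $K$-tuples of learning programs with parameter $\kappa$ has the following property. Let $F_i\in\mathfrak F(L)$ and $\|F_i(0,0)\|\le\varepsilon$ for all $i$. Then $\mathscr P$ contains a tuple, depending only on the $F_i$, such that whenever $\|e(0)\|\le\varepsilon$ and \eqref{eq:d} holds, with probability at least $1/2$ none of its programs ever stops or violates \eqref{eq:test}.
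\end{lemma}
\begin{proof}
\emph{Choice of parameters.} Choose $\theta>0$ and $\lambda$ with
\[
\Lambda^\theta(1-h^{K+1})<\lambda<1 .
\]
Put $E_*=1+1/(1-\lambda)$ and $Y_*=(2E_*)^{1/\theta}$. Choose $S$ so large that Lemma~\ref{lem:3} applies and
\begin{equation}\label{eq:S}
\begin{gathered}
\Lambda^\theta(1-h^{K+1}+S^{-\theta})\le\lambda,\qquad S\ge\Lambda Y_*,\\
S\ge16L^6\|M\|+1,\qquad 16L(1+2C_0)\delta\le1 .
\end{gathered}
\end{equation}
Fix $\gamma_j$ and $W$ as above. Below, the positive constants $C',c'$ may also depend on $S,h,p,q$, but not on $\kappa$ or $\nu$. We take $\kappa$ large, which makes $\nu$ and $w$ large in every phase. Phase $\nu$ has between $\nu^{1/\alpha-1}-1$ and $\nu^{2/\alpha}+1$ instants. Its schedule needs at most $C'w^5$ steps and therefore fits.

The maps $F_i$ are $L$-Lipschitz and bounded by $L+1$ on the unit cube. Hence finitely many initial models suffice to approximate every such map there within $\varepsilon$. Let $\mathscr P$ consist of the corresponding tuples, and take a tuple that approximates the given $F_i$.

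For the analysis, redefine each initial model to equal $F_i$ outside the unit cube, keeping the same attack sequence and coins. We will see that, on the successful event, no model is evaluated there. On that event the modified and the actual runs therefore coincide.

Call phase $\nu$ \emph{good} if it is accurate and starts with $\|e\|\le2^{w^3}r$. Phase $\kappa$ is good. We list four possible failures in a good phase and bound their conditional probabilities. We then show that, as long as no failure occurs, the next phase is good.

\emph{Regulation.} Put $Y(t)=\max\{1,\|e(t)\|/r\}$. A block is clean with conditional probability at least $h^{K+1}$. By Lemma~\ref{lem:2} and \eqref{eq:S},
\[
\mathbf E\{Y(t_0+K+1)^\theta\mid\mathcal F_{t_0}\}\le\lambda Y(t_0)^\theta+1 .
\]
The phase contains $w$ maximal runs of consecutive blocks. Each has at least $w^4$ blocks and is followed by an experiment. If a run starts with $Y\le2^{2w^3}$, then after $j$ of its blocks, conditionally on the past at its start,
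\begin{equation}\label{eq:moment}
\mathbf E\,Y^\theta\le\lambda^j2^{2\theta w^3}+1/(1-\lambda).
\end{equation}
For $j\ge w^4-1$ the right side is at most $E_*$.

The first failure is that $Y>2^{3w^3}$ at the end of some block. The second is that $Y>2^w$ at the start of some experiment. A step with inputs in $\Gamma_i(r)$, which contains $v_i$, multiplies $Y$ by at most $4L^3$. So, before any failure, every run does start with $Y\le2^{2w^3}$. By \eqref{eq:moment} and Markov's inequality, the first two failures have probability at most $C'\nu^{2/\alpha}2^{-\theta w}$.

\emph{Exploration.} Fix an agent $i$, a point $x\in\delta r\mathbb Z^p$ with $\|x\|\le r$, and $u\in\Gamma_i(r)$. There are at most $C'$ such triples. An experiment \emph{hits} the triple if it is valid and
\[
\|e_i(t_1+1)-x\|\le\delta r,\qquad u_i(t_1+1)=u .
\]
Consider a run that starts before any failure. By \eqref{eq:moment}, $Y\le Y_*$ at the start of its last block with probability at least $1/2$. With further probability at least $h^{K+1}$ that block is clean, and then $\|e(t_1)\|\le\Lambda Y_*r/S\le r$. By \eqref{eq:reach}, some point of $\Gamma_i(r)$ now moves $e_i$ to within $\delta r$ of $x$. With further probability at least $h^2/(2|\Gamma_i(r)|)^2$, agent $i$ draws this point and then $u$, and both recorded instants are clean. At these instants $Y\le16L^6$, so $\|\xi\|\le Sr$ by \eqref{eq:S}, and the experiment is valid.

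Each run thus leads to a hit with conditional probability at least $c'$. The third failure is that the first two are absent but some triple is never hit. It has probability at most $C'(1-c')^w$.

\emph{Communication.} The fourth failure is that some transmission has no clean reading. There are at most $C'w$ transmissions, so this has probability at most $C'w(1-h)^w$.

\emph{The next phase.} Suppose that no failure has occurred in phases $\kappa,\dots,\nu$. The exchange starts with $\|e\|\le64L^92^wr\le A_0$ and has at most $C'w^2$ steps. By Lemma~\ref{lem:3}, all records arrive correctly, and throughout the exchange
\[
\|e\|\le2\cdot4^wS^{C'w^2}r\le2^{w^3}r/4 .
\]
This is the initial bound required for phase $\nu+1$.

Let $\tilde\xi$ be a stacked record of a valid experiment, and let $e$ be the true error at the recorded instant. Then $\|\tilde\xi\|\le Sr$ and $\|\tilde\xi-Me\|\le2\delta r$, so
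\begin{equation}\label{eq:sample}
\|W\tilde\xi-e\|\le\delta r+2\|M^{-1}\|\delta r=\rho\delta r .
\end{equation}
This bound does not involve the old model, which is why model errors do not accumulate from phase to phase.

Since all triples are hit, every point of $Q_i^\nu$ is within $(2+\rho)\delta r$ of a sample location. The true location of its nearest sample is therefore within $(2+2\rho)\delta r$ of it. Using \eqref{eq:sample} also for the value of that sample, we find that the updated model satisfies
\begin{equation}\label{eq:cube}
\|\hat F_i-F_i\|\le C_0\delta r_\nu\quad\text{on }Q_i^\nu .
\end{equation}

By \eqref{eq:open} and \eqref{eq:I1}, $F_i(0,\cdot)$ has a zero within $r/4$ of $v_i$. Rounding it toward $v_i$ gives a candidate $u$ for the update with $\|F_i(0,u)\|\le\delta r$. By \eqref{eq:cube} and \eqref{eq:S}, the new holding input $v_i^+$ satisfies
\[
\|F_i(0,v_i^+)\|\le(1+2C_0)\delta r\le r_{\nu+1}/(4L).
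\]
This is \eqref{eq:I1} for phase $\nu+1$.

On $Q_i^\nu$, \eqref{eq:I2} for phase $\nu+1$ follows from \eqref{eq:cube}. For a point $\zeta\notin Q_i^\nu$, let $l\ge\kappa$ be the least index such that $\zeta$ lies in none of $Q_i^l,\dots,Q_i^\nu$. The model value at $\zeta$ is the initial one or was set in phase $l-1$, so its error is at most $4C_0\delta r_l$. The holding input moves by at most $r_j/4$ at the end of phase $j$. As $\zeta\notin Q_i^l$,
\[
\|\zeta-(0,v_i^+)\|\ge r_l-\sum_{j\ge l}r_j/4=2r_l/3 .
\]
This proves \eqref{eq:I2}, and phase $\nu+1$ is good.

\emph{Conclusion.} The probability that a failure ever occurs is at most
\[
\sum_{\nu\ge\kappa}C'\nu^{2/\alpha}\exp(-c'\ln^2\nu)\le1/2
\]
for large $\kappa$. Suppose that none occurs. Then no program stops. In phase $\nu$, the quantities $\|\xi\|$, $\|u_i-v_i\|$, and the distances from $(0,v_i)$ of all points where $\hat F_i$ is evaluated are at most
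\[
C'2^{3w^3}4^{-\nu}\le2^{-\nu}.
\]
Also $\|v_i\|\le4^{-\kappa}/3$. Hence all inputs and evaluations stay in the unit cube. The input increments in phase $\nu$, including the first one, are at most $2^{2-\nu}$. Finally, $\beta_\kappa(t)\ge2^{\kappa-1-\nu}\ge2^{2-\nu}$ in this phase. Thus \eqref{eq:test} always holds.
\end{proof}

We return to global time and the original units, and state the main result.

\begin{theorem}\label{thm:1}
Fix $\alpha\in(0,1)$. For every MAS \eqref{eq:plant} and every attack satisfying Assumptions~\ref{ass:1}--\ref{ass:3}, the controller above achieves exact resilient consensus. More precisely, from every initial state and almost surely, each agent starts only finitely many programs, and there are random $\bar C,\bar c>0$ and $u_i^\infty$ such that, for all $i$ and $k$,
\[
\|y_i(k)-s_iy_d\|+\|u_i(k)-u_i^\infty\|\le\bar C\,2^{-\bar ck^\alpha}.
\]
\end{theorem}
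\begin{proof}
Call a sequence \emph{small} if it is $O(2^{-ck^\alpha})$ for some $c>0$. We use induction over the strongly connected components of the follower graph, in topological order. Let $\mathscr C$ be a component with $K$ agents, and assume that the errors of all earlier components are small almost surely. By Lemma~\ref{lem:1}, the signals of $\mathscr C$ obey \eqref{eq:local}, where $M$ is nonsingular and $d$ is small almost surely.

All inputs before a checkpoint $\tau$ have norm at most $R_{\tau/2}$. Hence every follower satisfies the deterministic bound
\begin{equation}\label{eq:crude}
\|e_i(\tau)\|=O\big((2L)^\tau R_{\tau/2}\big)=o(R_\tau).
\end{equation}
A fixed learning program tosses $O(t^\alpha\ln^2t)$ coins up to local time $t$. So, from a sufficiently large checkpoint on, the allowance affects neither the drawing nor the execution of any program in a given finite set. Below, $\tau$ exceeds a suitable deterministic bound.

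Let $X_\tau$ be the set of agents of $\mathscr C$ that are idle at time $\tau-1$. It is $\mathcal F_\tau$-measurable. Let $\Omega_\infty$ be the event that $X_\tau\ne\emptyset$ for infinitely many checkpoints.

\emph{Restarts spread.} Suppose that $\emptyset\ne X_\tau\ne\mathscr C$. By strong connectivity there are $j\in X_\tau$ and $i\in\mathscr C\setminus X_\tau$ with $M_{ij}\ne0$. Let $\mathscr U$ be the finite set of points of $(2L^2)^{-1}\mathbb Z^q$ with norm at most one. By \eqref{eq:open}, some input of norm at most $R_\tau$ changes $F_j(e_j(\tau),0)$ by $(R_\tau/L)\mathbf 1$. Rounding it gives $a\in\mathscr U$ with
\[
\|F_j(e_j(\tau),R_\tau a)-F_j(e_j(\tau),0)\|\ge R_\tau/(2L).
\]
Kicks pass \eqref{eq:test} at time $\tau$ by \eqref{eq:crude}. Thus, whatever the other agents apply at $\tau$, one of the kicks $0$ and $a$ of agent $j$ produces
\[
\|\xi_i(\tau+1)\|\ge|M_{ij}|R_\tau/(4L)>R_{\tau/2}.
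\]
The draw of agent $j$ is independent of the past, the current attack and the coins of the others. So, with conditional probability bounded below, agent $j$ draws such a kick, the other members of $X_\tau$ draw the zero kick, and $\tau+1$ is clean. The program of agent $i$ started no later than $\tau/2$, and so it is terminated by time $\tau+1$. On this event $X_{2\tau}\supseteq X_\tau\cup\{i\}$.

By repeating this argument we find that, on $\{X_\tau\ne\emptyset\}$ and with conditional probability bounded below, $X_{\tau'}=\mathscr C$ at some checkpoint $\tau'\in[\tau,2^{K-1}\tau]$.

\emph{Restarts cease.} Fix any $\kappa$ that is large enough for Lemma~\ref{lem:4}, with its $\varepsilon$ and $\mathscr P$. Let $D_\tau$ be the event that
\[
\|d(\tau'+t)\|\le\varepsilon R_{\tau'}\beta_\kappa(t)^2
\]
for all checkpoints $\tau'\ge\tau$ and all $t\ge0$. These events increase with $\tau$.

Suppose that $X_{\tau'}=\mathscr C$, and measure all signals in units of $R_{\tau'}$. The rescaled maps lie in $\mathfrak F(L)$. Their values at the origin, and by \eqref{eq:crude} the rescaled errors at $\tau'$, have norm at most $\varepsilon$. Since $\mathscr P$ is finite, the agents draw the tuple given by Lemma~\ref{lem:4} with probability bounded below independently of $\tau'$.

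Apply that lemma to the auxiliary system with the same attack sequence and coins, in which the rescaled disturbance is replaced by zero whenever it violates \eqref{eq:d}. On $D_\tau$ no replacement occurs. Hence, on $D_\tau$, success of the auxiliary system means that no agent of $\mathscr C$ is ever idle again. It follows that there is $c_0>0$ such that, for all large $\tau$,
\[
\mathbf P\{\Omega_\infty\cap D_\tau\mid\mathcal F_\tau\}\le1-c_0\quad\text{on }\{X_\tau\ne\emptyset\}.
\]

Fix $\tau_0$. For large $\tau$, the same bound holds for the smaller event $\Omega_\infty\cap D_{\tau_0}$. On this event the bound applies infinitely often. But by L\'evy's zero--one law, the conditional probability of this event tends to one almost surely on it. Therefore $\mathbf P\{\Omega_\infty\cap D_{\tau_0}\}=0$. Since $d$ is small, almost every outcome belongs to $D_{\tau_0}$ for some admissible $\kappa$ and some $\tau_0$. Taking a countable union gives $\mathbf P\{\Omega_\infty\}=0$.

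\emph{Convergence.} The final programs need not be correct guesses, but they pass \eqref{eq:test} forever. Hence $\bar\xi$ and the input increments $\Delta u$ on $\mathscr C$ are small. In particular, $u_i$ has a limit $u_i^\infty$, and $u_i-u_i^\infty$ is small. Let $\eta_k$ be the maximum of $\|\bar\xi\|$, $\|\Delta u\|$ and $\|d\|$ over the interval $[k-\ln^2k,k]$. This sequence is also small.

The probability that this interval contains no two consecutive clean instants is at most $(1-h^2)^{\lfloor(\ln^2k)/2\rfloor}$, which is summable. So, almost surely, it contains clean instants $l$ and $l+1$ for all large $k$. At these instants $e=M^{-1}(\bar\xi-d)$ has norm at most $C\eta_k$. Therefore
\[
\|F_i(0,u_i(l))\|\le\|e_i(l+1)\|+L\|e_i(l)\|\le C\eta_k ,
\]
and $\|F_i(0,u_i(l'))\|\le C\eta_k\ln^2k$ for $l\le l'\le k$. Iterating the inequality $\|e_i(l'+1)\|\le L\|e_i(l')\|+\|F_i(0,u_i(l'))\|$ gives
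\[
\|e_i(k)\|\le C\eta_kL^{\ln^2k}\ln^4k .
\]
The right side is small, which completes the induction.
\end{proof}

\begin{remark}
Theorem~\ref{thm:1} is consistent with \cite{xie}, because the plant is fixed before the coins are tossed and the exceptional null set depends on it. Assumption~\ref{ass:1} is used only through Lemma~\ref{lem:1}. The theorem therefore holds for every signed digraph, balanced or not, for which \eqref{eq:xi} defines a nonsingular $\mathcal M$.
\end{remark}

The channel-wise attack of \cite{zhang} allows us to dispense with the coins.

\begin{theorem}\label{thm:2}
Let $p\ge2$ and $\alpha\in(0,1)$. There is a deterministic distributed model-free controller for which the conclusion of Theorem~\ref{thm:1} holds under Assumptions~\ref{ass:1} and~\ref{ass:2}, whenever the variables $h_{i,j}(k)$ are independent and $\mathbf P\{h_{i,j}(k)=1\}=\bar h_{i,j}\in(0,1)$. The controller does not depend on the $\bar h_{i,j}$.
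\end{theorem}
\begin{proof}
Agent $i$ discards incomplete packets. That is, it runs the controller above with $H_i'(k)=I$ if $H_i(k)=I$, and $H_i'(k)=0$ otherwise. It obtains coins by von Neumann's method \cite{neumann}. If $(h_{i,1},h_{i,2})$ equals $(1,0)$ at time $2l$ and $(0,1)$ at time $2l+1$, it stores a head. If these patterns occur in the opposite order, it stores a tail. The bits stored during $[\tau/2,\tau)$ serve as its tosses during $[\tau,2\tau)$. If there are too few, its allowance is reduced accordingly.

The two storage events have the same positive probability, and both give $H_i'=0$ at both instants. Hence, conditionally on all the matrices $H_i'(k)$ and all storage times, the stored bits are independent and fair. Let $\mathcal F_k$ be generated by the matrices $H_i'$, the storage times, and the bits used before time $k$. Unused bits are then fresh coins, and $H'$ satisfies Assumption~\ref{ass:3} with $h=\prod_{i,j}\bar h_{i,j}$.

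Fix $\tau_0$, and consider the auxiliary system in which any shortage at a checkpoint $\tau\ge\tau_0$ is filled with independent coins. The proof of Theorem~\ref{thm:1} uses the allowance only at large checkpoints, so it applies to this system. By the strong law of large numbers, the number of bits stored during $[\tau/2,\tau)$ grows linearly in $\tau$, and thus eventually exceeds $\tau^{(1+\alpha)/2}$. The actual and auxiliary systems therefore coincide with probability tending to one as $\tau_0\to\infty$.
\end{proof}

\section{Examples}

The following analytical examples mark the limits of the two theorems. In the first three, $N=1$, $s_1=g_1=1$, $y_d=0$, and
\[
y(k+1)=\varphi(y(k))+u(k),\qquad y,u\in\mathbb R .
\]
They extend to all $q\ge p$ by adding coordinates $y_j(k+1)=u_j(k)$ and unused inputs.

\begin{example}[The attack is needed in Theorem~\ref{thm:2}]
This is a simple noise-free form of the argument in \cite{xie}. Fix a deterministic controller, and let there be no attack. Let $\varphi$ be odd and interpolate linearly between $\varphi(0)=0$ and the values $\varphi(2^j)=8\omega_j2^j$, $j\ge0$, where $\omega_j\in\{0,1\}$. Then $\varphi$ is $16$-Lipschitz. Start from $y(0)=1$. If $2^j\le|y(k)|<2^{j+1}$, setting $\omega_j=\omega_{j+1}$ to zero or to one makes $\varphi(y(k))$ equal to $0$ or to $8y(k)$. One of these choices gives $|y(k+1)|\ge4|y(k)|$. The next index is then at least $j+2$, so the choices never conflict. For the resulting fixed plant, $|y(k)|\ge4^k$.
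\end{example}

\begin{example}[Infinitely many deliveries are not enough]
Let the attacker deliver the $l$-th packet at the first time after the previous delivery at which $|y|\ge l$. Enumerate the open intervals with rational endpoints and length at most one as $I_1,I_2,\dots$. Put
\[
\varphi(y)=3y+\sum_{j\ge1}2^{-j}\omega_j\operatorname{dist}(y,\mathbb R\setminus I_j),
\]
with $\omega_j$ independent and uniform on $[0,1]$. All slopes of $\varphi$ lie in $[2,4]$. Fix an initial state, a controller and its coins.

If $y(k)$ differs from all earlier states, some $I_j$ contains it and no earlier state. With the other parameters fixed, the history up to time $k$ does not depend on $\omega_j$, and $y(k+1)$ is strictly increasing in $\omega_j$. By induction, all states are distinct almost surely.

If no packet is delivered after time $k$, the later inputs do not depend on $\omega_j$ either. The trajectories for two such values of $\omega_j$ then separate by a factor of at least two per step, so at most one of them is bounded. But deliveries cease only along bounded trajectories. Hence, almost surely, infinitely many packets arrive and $y$ is unbounded. By Fubini's theorem, every randomized controller fails in this way, almost surely, for some fixed $\varphi$.
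\end{example}

\begin{example}[Mean-square convergence is impossible]
This is the familiar packet-loss limit \cite{schenato}. Let $\varphi(y)=Ly$, and deliver packets independently with probability $h$. With probability $(1-h)^k$ the first $k$ packets are lost. The trajectories from $y(0)=0$ and $y(0)=1$, driven by the same coins, then differ by $L^k$. If $(1-h)L^2>1$, the second moment of at least one of them is unbounded.
\end{example}

\begin{example}[The spanning tree is necessary]
Suppose that some followers cannot be reached from the leader. They have no pinning gains and no incoming edges from the other followers, and their diagonal block of $\mathcal M$ has zero row sums. Hence $\mathcal Mz=0$ for some $z\ne0$. Let $B=[I_p\ 0]$. Compare the plants $F_i(e,u)=Bu$, started at $e_i(0)=0$, with the plants $F_i(e,u)=Bu+z_i\mathbf 1$, started at $e_i(0)=z_i\mathbf 1$. They produce the same readings, while their errors always differ by $z_i\mathbf 1$. No controller achieves consensus for both.
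\end{example}

\section{CONCLUSION}

For globally Lipschitz agents that are uniformly reachable in one step, the attacked NABCE alone suffices for exact model-free asymmetric bipartite consensus on a rooted, structurally balanced digraph. Almost sure solvability imposes no bound on the instability of the agents, and only requires the attack probability to be below one. Nondegenerate channel-wise Bernoulli attacks even make a deterministic solution possible when $p\ge2$. The construction relies on noise-free measurements and may use very large transient inputs. We leave open whether the rate can be made exponential, and what accuracy is attainable under measurement noise.

\begin{thebibliography}{99}

\bibitem{altafini}
C.~Altafini, ``Consensus problems on networks with antagonistic interactions,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~4, pp.~935--946, 2013.

\bibitem{guo2018}
X.~Guo, J.~Liang, and J.~Lu, ``Asymmetric bipartite consensus over directed networks with antagonistic interactions,'' \emph{IET Control Theory Appl.}, vol.~12, no.~17, pp.~2295--2301, 2018.

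\bibitem{bu}
X.~Bu, Z.~Hou, and H.~Zhang, ``Data-driven multiagent systems consensus tracking using model free adaptive control,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol.~29, no.~5, pp.~1514--1524, 2018.

\bibitem{ma}
Y.-S. Ma, W.-W. Che, C.~Deng, and Z.-G. Wu, ``Distributed model-free adaptive control for learning nonlinear MASs under DoS attacks,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol.~34, no.~3, 2023.

\bibitem{zhang}
Y.~Zhang, Y.~Wang, J.~Zhao, and S.~Zuo, ``Resilient model-free asymmetric bipartite consensus for nonlinear multi-agent systems against DoS attacks,'' arXiv:2309.17411, 2023.

\bibitem{zhang2}
Y.~Zhang, B.~Lei, M.~Rajabinezhad, C.~Ding, and S.~Zuo, ``Observer-based data-driven consensus control for nonlinear multi-agent systems against DoS and FDI attacks,'' arXiv:2501.00872, 2025.

\bibitem{xie}
L.-L. Xie and L.~Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~12, pp.~2203--2217, 2000.

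\bibitem{capacity}
``Feedback capacity over networks,'' arXiv:1701.03186, 2017.

\bibitem{liu}
Z.~Liu, ``A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems,'' arXiv:2608.08028, 2026.

\bibitem{schenato}
L.~Schenato, B.~Sinopoli, M.~Franceschetti, K.~Poolla, and S.~S. Sastry, ``Foundations of control and estimation over lossy networks,'' \emph{Proc. IEEE}, vol.~95, no.~1, pp.~163--187, 2007.

\bibitem{martensson}
B.~M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol.~6, no.~2, pp.~87--91, 1985.

\bibitem{fu}
M.~Fu and B.~R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol.~31, no.~12, pp.~1097--1103, 1986.

\bibitem{foster}
D.~P. Foster and H.~P. Young, ``Regret testing: Learning to play Nash equilibrium without knowing you have an opponent,'' \emph{Theoretical Economics}, vol.~1, no.~3, pp.~341--367, 2006.

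\bibitem{faradonbeh}
M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis, ``Finite-time adaptive stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~8, pp.~3498--3505, 2019.

\bibitem{kobayashi}
H.~Kobayashi, H.~Hanafusa, and T.~Yoshikawa, ``Controllability under decentralized information structure,'' \emph{IEEE Trans. Autom. Control}, vol.~23, no.~2, pp.~182--188, 1978.

\bibitem{sundaram}
S.~Sundaram and C.~N. Hadjicostis, ``Finite-time distributed consensus in graphs with time-invariant topologies,'' in \emph{Proc. American Control Conf.}, 2007, pp.~711--716.

\bibitem{neumann}
J.~von Neumann, ``Various techniques used in connection with random digits,'' \emph{Nat. Bur. Standards Appl. Math. Ser.}, vol.~12, pp.~36--38, 1951.

\end{thebibliography}

\end{document}
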